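# A short proof that constrained triplet consensus is statistically consistent on true gene trees under the multi-species coalescent

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** The method STELAR of Islam et al. estimates a species tree by solving the constrained triplet consensus (CTC) problem. Their main theorem states that the exact and constrained versions of CTC are statistically consistent under the multi-species coalescent (MSC). The setting is a binary species tree with positive, finite branch lengths, and independent true rooted gene trees with one leaf per species. The proof relies on a cited result: on any three species, the topology of the species tree is the most probable one.

**Results:** We prove the whole theorem, in the same setting, from the definition of the model. The probabilities of the three topologies on three species are integrals of one positive function along paths in the species tree. The path for the correct topology strictly contains the other two. This replaces the usual case distinction and conditional symmetry argument. Almost surely, the species tree is the unique solution of both versions for all sufficiently large numbers of genes.

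**Conclusions:** The consistency of CTC can be proved without citing any result about gene tree distributions and without evaluating any triplet probability.

**Keywords:** species tree; multi-species coalescent; rooted triplets; statistical consistency

## Background

Incomplete lineage sorting allows gene trees to differ from the species tree. Under the MSC, which runs Kingman's coalescent [1] inside each branch of the species tree, even the most probable gene tree can have the wrong topology [2]. This anomaly does not arise for three species. If the internal branch has length $\ell$, the matching topology has probability $1-\frac23e^{-\ell}$ and each alternative has probability $\frac13e^{-\ell}$ [3, 4].

Several estimators exploit this fact, including rooted triple consensus [5] and $R^*$ consensus [6]. Islam, Sarker, Das, Reaz and Bayzid [7] introduced the CTC problem and proved that its solution is statistically consistent (Theorem 0.1 of their preprint). Their argument follows the one for ASTRAL [8]. It quotes the three-species result, applies the law of large numbers, and asserts that the species tree eventually appears among the gene trees.

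The simplest earlier proof of the triplet inequality that we know is due to Degnan, DeGiorgio, Bryant and Rosenberg [6, Lemma 2 of the arXiv version]. It distinguishes whether or not the two sister lineages merge before they meet the third. In the second case it argues that the three topologies are conditionally equally likely.

We obtain the inequality in one step, by comparing the domains of two integrals. The tool is standard: integrating a rate against a survival probability is the cumulative incidence formula of competing risks [9], and Markov chains with absorbing states have been used to compute three-species probabilities under gene flow [10]. Our contribution is to arrange the calculation so that the integrand is common to all three topologies. We know of no earlier consistency proof arranged in this way.

The other steps are known, and we prove them for completeness. The termwise comparison of scores and the use of a matching gene tree come from [7, 8]. That triplets determine a tree is classical [11]. The product bound for a matching gene tree appears in Mossel and Roch [12, proof of Proposition 2 of the arXiv version].

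## Methods

### Definitions and notation

All trees are rooted and binary, with leaves labelled by a set $\mathcal X$ of $n\ge 3$ taxa. Equality of trees means equality of topologies. A tree $S$ *displays* the triplet $ab|c$ if $c$ is not below $\mathrm{lca}_S(a,b)$, the lowest common ancestor of $a$ and $b$. On each set $r$ of three taxa, $S$ displays exactly one triplet, denoted by $S|r$.

The species tree $T$ has positive, finite branch lengths in coalescent units, and an additional branch of infinite length above its root. We regard branches as intervals, so that we can speak of points of $T$ and integrate with respect to length. We write $P(a,b)$ for the infinite path in $T$ that starts at $\mathrm{lca}_T(a,b)$ and runs upward.

In the MSC, one lineage starts at each leaf and moves up $T$. Within a branch, each pair of lineages merges at rate 1. The lineages that reach the top of a branch enter its parent branch, and disjoint subtrees evolve independently. A lineage *contains* the taxa of which it is an ancestor, and the mergers form the gene tree.

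Along a branch, the forest built so far is thus a finite-state Markov chain, and "rate" has its usual meaning. The probability of having entered an absorbing set of states has derivative equal to the expected rate of entry into that set.

### Problem definition

For a list $\mathcal G$ of gene trees, let $w_{\mathcal G}(t)$ be the number of its members that display the triplet $t$. The triplet consistency score of a tree $S$ is

$$TC_{\mathcal G}(S)=\sum_{r\subseteq\mathcal X,\ |r|=3} w_{\mathcal G}(S|r).$$

The *subtree-bipartition* of an internal node is the unordered pair of leaf sets below its two children. The CTC problem [7] is as follows.

- **Input:** gene trees $\mathcal G$ and a set $\mathcal{SBP}$ of permitted subtree-bipartitions.
- **Output:** a tree of maximum score among those that use only permitted subtree-bipartitions.

The *exact* version permits all subtree-bipartitions. The *constrained* version permits those that occur in $\mathcal G$.

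**Theorem 0.1** *Let $T$ be a binary species tree with positive, finite branch lengths. Let $g_1,g_2,\dots$ be independent true gene trees from the MSC on $T$, with one lineage per species, and put $\mathcal G=(g_1,\dots,g_k)$. Almost surely, for all sufficiently large $k$, the tree $T$ is the unique solution of both the exact and the constrained CTC problem. In particular, however ties are broken, both versions return $T$ with probability tending to 1 as $k\to\infty$.*

*Proof* For a set $r$ of three taxa and a point $x$ of $T$, let $q_r(x)$ be the probability that no lineage at $x$ contains two taxa of $r$. Then $q_r(x)>0$, because with positive probability no merger at all occurs below $x$.

Write $r=\{a,b,c\}$ in any order. A gene tree $g$ displays $ab|c$ exactly when the lineages of $a$ and $b$ merge while neither contains $c$. Such a merger happens at most once, and only on $P(a,b)$. At a point $x$ of this path, its rate is 1 if no lineage at $x$ contains two taxa of $r$, and 0 otherwise. Its expected rate is therefore $q_r(x)$, and

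$$\Pr(g\text{ displays }ab|c)=\int_{P(a,b)}q_r(x)\,dx. \tag{1}$$

The integrand is the same for all three triplets on $r$. If $T$ displays $ab|c$, then $P(a,b)$ consists of $P(a,c)=P(b,c)$ and at least one more branch. Hence $T|r$ is strictly more probable than each other triplet on $r$.

There are finitely many triplets. By the strong law of large numbers, almost surely, for all large $k$, we have $w_{\mathcal G}(T|r)>w_{\mathcal G}(t)$ for every $r$ and every triplet $t\ne T|r$ on $r$. Triplets determine the clades of a tree, since the taxa not below $\mathrm{lca}(a,b)$ are exactly the $c$ for which $ab|c$ is displayed. So every $S\ne T$ has $S|r\ne T|r$ for some $r$, and summing over $r$ gives $TC_{\mathcal G}(S)<TC_{\mathcal G}(T)$. This settles the exact version.

For the constrained version, it remains to see that $T$ is permitted. Two lineages entering a branch of length $\ell$ alone merge in it with probability $1-e^{-\ell}>0$. Multiplying these probabilities from the leaves upward, we find that with positive probability the branch above every internal node receives two lineages and merges them. In that event $g=T$. By independence, almost surely some $g_i$ equals $T$, and then $T$ is permitted for all $k\ge i$. $\square$

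## Results

### Comparison with earlier proofs

For $n=3$, CTC selects the most frequent triplet, so the triplet inequality is the substance of the theorem. Table 1 lists the steps that each proof uses to obtain it. For [7], we count the standard derivation of the three-species result that is cited there.

**Table 1** Steps used to show that the triplet of the species tree is the most probable one.

| Step | Islam et al. [7], with the cited result | Degnan et al. [6] | This proof |
|---|---|---|---|
| Reduce the process on $n$ taxa to the process on three | yes | no | no |
| Split on whether $a$ and $b$ merge before meeting $c$ | yes | yes | no |
| Condition on no early merger and show that the three outcomes are equally likely | yes | yes | no |
| Add the contributions of the two cases | yes | yes | no |
| Integrate the rate of one merger along a path | no | no | yes |

All three proofs rest on the equality of the pairwise rates, which is part of the model. The earlier ones turn this into an equality of conditional probabilities above $\mathrm{lca}_T(a,c)$. Written out in full, that step needs either a relabelling argument or a rate calculation like Eqn. 1. Starting the calculation at $\mathrm{lca}_T(a,b)$ gives the strict inequality at once, so the conditioning and the case distinction disappear. The other $n-3$ taxa need no separate treatment, because $q_r$ is defined in the full process and is never evaluated.

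### A check against the classical probabilities

The following calculation is not part of the proof. Suppose that $T$ displays $ab|c$, and let $\ell$ be the distance from $\mathrm{lca}_T(a,b)$ to $\mathrm{lca}_T(a,c)$. Parametrize $P(a,b)$ by the distance $s$ from its start. The event defining $q_r$ ends at rate 1 for $s<\ell$ and at rate 3 for $s>\ell$. Thus $q_r=e^{-s}$ on the first part of the path and $q_r=e^{-\ell-3(s-\ell)}$ on the second. Eqn. 1 then gives

$$\Pr(g\text{ displays }ac|b)=\tfrac13e^{-\ell},\qquad \Pr(g\text{ displays }ab|c)=1-\tfrac23e^{-\ell},$$

in agreement with [3, 4].

## Discussion and Conclusions

We have proved the consistency theorem of Islam et al. for both versions of CTC, using only the definition of the MSC and the law of large numbers. The earlier arguments were already short. The simplification lies in their central probabilistic step, which becomes the inclusion of one path in another.

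The proof also spells out two points left implicit in [7]: that no other tree ties with the species tree, and that a matching gene tree has positive probability. It applies unchanged to any set $\mathcal{SBP}$, even one chosen from the data, that contains the subtree-bipartitions of the input trees.

Like the original theorem, the result concerns true, rooted and complete gene trees. It does not address gene tree estimation error or the running time of STELAR, and it gives no explicit number of genes. For ASTRAL, such numbers are studied in [13] for the exact search and in [14] for the coverage of the constraint set.
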